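\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem*{informal}{Theorem (Informal)}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{proc}{Procedure}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\Ball}{\mathsf{Ball}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\Mat}{\mathsf{Mat}}
\newcommand{\SC}{\mathsf{SC}}
\DeclareMathOperator{\tr}{tr}

\title{Dimension-Free Regret Bounds for Lazy Online Learning\\ using Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
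\noindent We study online convex optimization with smooth losses and an oblivious adversary, when the learner may change its decision only $S$ times in $T$ rounds. For convex losses on a Euclidean ball, we show that the optimal dimension-free regret is $\Theta(\sqrt T+T\log^2S/S)$. The logarithms disappear for linear losses. For strongly convex losses on $\R^d$, the optimal dimension-free regret is of order $\log T+Te^{-\Theta(S^{1/3})}$. Thus $\Theta(\log^3T)$ switches are necessary and sufficient for logarithmic regret, whereas earlier algorithms used about $\sqrt T$. We also give a lazy version of matrix exponential weights whose regret is logarithmic in the dimension, and we show that it cannot match the rate known for experts. The lower bounds come from reversing the online-to-batch argument for stable learners on mixing data. The upper bounds all come from one randomized rounding procedure on a binary tree.
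\end{abstract}

\section{Introduction}
An online learner chooses a decision in each of $T$ rounds and then observes a convex loss function. Its \emph{regret} is its total loss minus that of the best fixed decision. Gradient descent and its relatives have optimal regret, but they revise their decision in every round. When a revision means redeploying a model, one prefers a \emph{lazy} learner, which switches at most $S$ times.

The simplest lazy learner updates once every $T/S$ rounds and has regret $O(T/\sqrt S)$. This is optimal against an adaptive adversary \cite{chen}. Against an oblivious adversary, randomization helps. In fixed dimension, Sherman and Koren \cite{sk} obtained regret $O(\sqrt T+T/S)$ for convex losses, with a matching lower bound, and $\widetilde O(1+T/S^2)$ for strongly convex losses.

Two gaps remain. First, these guarantees degrade polynomially with the dimension $d$. The best convex bound we know of is $\widetilde O(\sqrt T+\sqrt d\,T/S)$ \cite{akst2}, which is no better than periodic updating once $d\ge S$. Second, the strongly convex bound needs about $\sqrt T$ switches to give logarithmic regret, although $O(\log T)$ switches give polylogarithmic regret on i.i.d.\ losses \cite{sk}.

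\subsection{Main Results}
We close the first gap for smooth losses on a ball, and the second for smooth losses on $\R^d$. In the following statements, ``optimal'' refers to the worst case over the dimension.

\begin{informal}
For smooth, Lipschitz, convex losses on the Euclidean ball, the optimal regret with $S$ switches is $\Theta(\sqrt T+T\log^2S/S)$. For linear losses it is $\Theta(\sqrt T+T/S)$.
\end{informal}

\begin{informal}
For smooth and strongly convex losses on $\R^d$ with a fixed condition number, the optimal regret is of order $\log T+Te^{-\Theta(S^{1/3})}$. In particular, $O(\log^3T)$ switches give regret $O(\log T)$, while $o(\log^3T)$ switches force regret $T^{1-o(1)}$.
\end{informal}

The third result concerns $d\times d$ density matrices, the decision set in online eigenvector prediction and in online learning of quantum states.

\begin{informal}
For smooth, Lipschitz, convex losses on density matrices, $S$ switches suffice for regret $O(\sqrt{T\log d}+T\log d\log^2S/S)$. The rate $O(\sqrt{T\log d}+T\log d/S)$ of the experts problem is not attainable, even for linear losses.
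\end{informal}

Our learners are explicit and never exceed their budget. Our lower bounds hold even if the budget is imposed only in expectation.

\subsection{Overview of Proof Techniques}
We start from the online-to-batch argument of Chatterjee, Mukherjee and Sethi \cite{cms}. They run a Wasserstein-stable online learner on mixing data. By comparing decisions a fixed lag apart, they show that its cost is a martingale up to terms controlled by its movement and by the mixing rate. Schematically,
\[
\text{gain of the best decision in hindsight}\ \le\ \text{regret}+\text{movement}+\text{mixing error}.
\]
A lazy learner has small total Wasserstein movement for the discrete metric. We therefore read this inequality as a \emph{lower} bound on regret, and look for dependent data on which the left side is as large as possible.

We use a moving average whose conditional mean $i$ steps ahead has norm at most of order $i^{-1/2}$. Its sums over $B$ rounds have squared norm of order $B\log^2B$. At this slow rate a single lag is too crude, so we let the lag depend on the learner: it is $|x|^{-2}$ while the learner holds the point $x$. We find that, up to a martingale, each switch earns only a constant (Lemma~\ref{lem:key}). The best fixed point earns $\log^2B$. Repeating the construction on logarithmically many time scales gives the third logarithm in the strongly convex case.

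The example indicates that a good learner must exploit correlations at every dyadic lag. Our learner divides time into epochs and draws one random round $u$ in each. After round $u$, it steps along the average gradient of a dyadic block containing $u$, and it enlarges the block as time passes. Its expected gain telescopes over the levels of the tree (Lemma~\ref{lem:epoch}). This gain cancels the quadratic penalty that an artificial gradient learner pays for updating only once per epoch.

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the problems. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:frame} develops the rounding procedure, which Section~\ref{sec:apps} applies to each problem. Section~\ref{sec:disc} describes what remains open.

\section{Related Works}\label{sec:related}
For $d$ experts, Follow the Lazy Leader \cite{kv} and the Shrinking Dartboard \cite{gvw} give regret $O(\sqrt{T\log d}+T\log d/S)$ with $S$ expected switches. Altschuler and Talwar \cite{at} treat hard budgets. The continuous methods \cite{ahm,sk,akst1,akst2} follow the same plan: they sample from densities that change slowly in total variation and couple consecutive samples. The dimension enters through the amount of smoothing that this requires. Our learners use no smoothing. Recent work extends the density approach to dynamic regret \cite{mi}.

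The use of stability to control an online learner on mixing data goes back to Agarwal and Duchi \cite{ad}. The Wasserstein formulation, with an artificial learner whose regret bounds the gain of an offline comparator, is from \cite{cms} and builds on \cite{ln}.

Two ingredients come from probability theory. Moving averages with coefficients of order $1/i$ are a standard borderline example in martingale approximation \cite{mw,ww}. Splitting a squared sum into correlations between sibling dyadic blocks is the method behind the moment inequality of Peligrad and Utev \cite{pu}. Our use of one random time per epoch also resembles the randomized midpoint method \cite{sl}. The artificial learners below are standard: regularized leaders, matrix exponential weights \cite{trw,ak}, and gradient descent with step size $1/(\mu t)$ \cite{hak}.

\section{Notation and Preliminaries}\label{sec:prelim}
Throughout, $T,S,d\ge2$ are integers, $|\cdot|$ is the Euclidean norm, and $\log$ is the natural logarithm. The letters $c,C$ without subscripts denote positive universal constants that may change between occurrences.

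\subsection{Problem Setup}
A problem consists of a convex set $\cK$ in a finite-dimensional inner product space and a class $\cF$ of differentiable convex losses. The adversary fixes $f_1,\dots,f_T\in\cF$ in advance. In round $t$ the learner plays a random point $X_t\in\cK$ and then observes $f_t$. Its regret and its number of switches are
\[
\E\sum_{t=1}^Tf_t(X_t)-\min_{x\in\cK}\sum_{t=1}^Tf_t(x),
\qquad \sw(X)=\#\{t<T:X_{t+1}\ne X_t\}.
\]
We write $\Reg(T,S)$ for the minimax regret over learners with $\E\,\sw(X)\le S$ on every loss sequence.

A loss is \emph{smooth} in a norm $\|\cdot\|$ if $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac12\|y-x\|^2$ for all $x,y\in\cK$. The dual norm is $\|\cdot\|_*$. We consider four problems.
\begin{itemize}
\item $\Ball$: $\cK$ is the Euclidean unit ball of $\R^d$. Losses are smooth, with $|\nabla f|\le1$ on $\cK$.
\item $\Lin$: the same, with linear losses only.
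\item $\Mat$: $\cK$ is the set of positive semidefinite Hermitian $d\times d$ matrices of trace one, and $\ip ab=\tr(ab)$. Losses are smooth in the trace norm $\|\cdot\|_1$, and their gradients have operator norm at most one.
\item $\SC$: $\cK=\R^d$ and $\mu\in(0,1]$. Losses are smooth and $\mu$-strongly convex in $|\cdot|$, with $|\nabla f(0)|\le1$.
\end{itemize}
Each class is closed under averaging. In $\SC$, strong convexity shows that the minimizer $x^*$ of any sum of losses has $|x^*|\le1/\mu$.

\subsection{Changing the Horizon}
A loss sequence with minimizer $x^*$ can be \emph{padded} to any length without decreasing any learner's regret. In $\SC$ we append copies of $\frac\mu2|x-x^*|^2$, and in the other problems we append zero losses.

\begin{lem}[Batching]\label{lem:batch}
Suppose that a learner for horizon $N$ has regret at most $R$ and always makes at most $S$ switches. Then some learner for horizon $T$ has regret at most $\lceil T/N\rceil R$ and always makes at most $S$ switches.
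\end{lem}
\begin{proof}
Let $m=\lceil T/N\rceil$. Play each decision $m$ times and return the average of the $m$ losses to the given learner. For the analysis, pad the sequence to length $mN$.
\end{proof}

The next lemma goes in the other direction. Note that it allows $X_t$ to depend on the current loss.

\begin{lem}[Repetition]\label{lem:repeat}
Let $N\le T$, and let $F_1,\dots,F_N\in\cF$ be random losses taking finitely many values. Suppose that $b\ge0$ and that every sequence of functions $X_t=X_t(F_1,\dots,F_t)\in\cK$ satisfies
\[
\E\Big[\sum_{t=1}^NF_t(X_t)-\min_{x\in\cK}\sum_{t=1}^NF_t(x)\Big]\ge a-b\,\E\,\sw(X).
\]
Then $\Reg(T,S)\ge\lfloor T/N\rfloor(a-bS)$.
\end{lem}
\begin{proof}
Repeat each loss $m=\lfloor T/N\rfloor$ times and pad to length $T$. Fix the learner's random seed and an index $i\le m$. The decisions in rounds $i,m+i,\dots,(N-1)m+i$ form a sequence as in the hypothesis, and this sequence switches no more often than the learner does. Sum the resulting inequalities over $i$ and average over the seed.
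\end{proof}

\subsection{Known Lower Bounds}
\begin{lem}\label{lem:known}
In $\Ball$, $\Lin$ and $\Mat$, linear losses give $\Reg(T,S)\ge c(\sqrt T+T/S)$. In $\SC$, we have $\Reg(T,S)\ge c\log T$.
\end{lem}
\begin{proof}
The second claim is the lower bound of Hazan and Kale \cite{hk} for the squared distance to i.i.d.\ Bernoulli points, which holds without a switching budget.

The first claim is also known \cite{gvw,sk}, and we recall a proof. Choose a linear loss $\ell$ with range $[-1,1]$, and let $F_t=\xi_t\ell$ for independent uniform signs $\xi_t$. By Khintchine's inequality, $\E\min_x\sum_{t\le N}F_t(x)\le-\sqrt{N/2}$. An online learner has expected loss zero, so $N=T$ gives the term $\sqrt T$. In the setting of Lemma~\ref{lem:repeat}, we have $\E\,\xi_t\ell(X_{t-1})=0$ for $t\ge2$, and hence $\E\sum_tF_t(X_t)\ge-1-2\E\,\sw(X)$. If $72S^2\le T$, taking $N=72S^2$ gives the term $T/S$. Otherwise $T/S\le C\sqrt T$.
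\end{proof}

\section{Regret Lower Bounds from Dependent Data}\label{sec:lower}
This section proves the following two theorems.

\begin{theorem}[Convex losses]\label{th:lowconv}
If $d\ge CS^{3/2}$, then in $\Ball$ and in $\Mat$,
\[
\Reg(T,S)\ge c\Big(\sqrt T+\frac{T\log^2S}{S}\Big).
\]
In $\Mat$ this holds already for linear losses.
\end{theorem}

\begin{theorem}[Strongly convex losses]\label{th:lowsc}
If $d\ge e^{CS^{1/3}}$, then in $\SC$, for every $\mu\in(0,1]$,
\[
\Reg(T,S)\ge c\big(\log T+Te^{-CS^{1/3}}\big).
\]
This holds already for the losses $\frac12|x-z_t|^2$ with $|z_t|\le1$.
\end{theorem}

Both proofs use the same process. Let $e_1,\dots,e_B$ be orthonormal vectors and let $\xi_1,\dots,\xi_B$ be independent uniform signs. Define
\begin{equation}\label{eq:Z}
Z_t=\sum_{s=1}^ta_{t-s}\,\xi_se_s\quad(1\le t\le B),\qquad a_i=\log\frac{i+2}{i+1}.
\end{equation}
Since $a_i\le1/(i+1)$, we have
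\begin{equation}\label{eq:tail}
\sum_{j\ge i}a_j^2\le\frac2{i+1},\qquad\text{and in particular}\quad|Z_t|\le\sqrt2.
\end{equation}
The coefficients telescope, so for every choice of signs
\begin{equation}\label{eq:Lambda}
\Big|\sum_{t=1}^BZ_t\Big|^2=\sum_{i=2}^{B+1}\log^2i=:B\Lambda(B),
\qquad\tfrac18\log^2B\le\Lambda(B)\le\log^2(B+1).
\end{equation}
For the lower estimate, note that at least half of the indices $i$ are at least $\sqrt B$.

Consider the rewards $\ip{Z_t}x-\frac12|x|^2$. The best fixed point earns $\Lambda(B)/2$ in total. The next lemma shows that a learner needs a comparable number of switches to earn as much.

\begin{lem}[Constant gain per switch]\label{lem:key}
There is a universal constant $C_0\ge1$ with the following property. If each $X_t\in\R^d$ is a function of $\xi_1,\dots,\xi_t$, then
\[
\E\sum_{t=1}^B\Big(\ip{Z_t}{X_t}-\tfrac12|X_t|^2\Big)\le C_0\big(1+\E\,\sw(X)\big).
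\]
\end{lem}
\begin{proof}
Add one more orthonormal vector $e_{B+1}$, enlarging the space if necessary, and one more independent sign $\xi_{B+1}$. Define
\[
D_t=\log\big(|X_t|^{-2}\big)\,\xi_{t+1}\ip{X_t}{e_{t+1}},
\]
with $D_t=0$ if $X_t=0$. Since $\xi_{t+1}$ is independent of $X_t$, we have $\E D_t=0$. The sequence $X$ has $1+\sw(X)$ maximal intervals of constancy. It therefore suffices to show that, for every realization and every interval $\{\sigma,\dots,\tau\}$ on which $X_t=x$,
\begin{equation}\label{eq:path}
\sum_{t=\sigma}^\tau\Big(\ip{Z_t}x-\tfrac12|x|^2-D_t\Big)\le C_0.
\end{equation}

This is clear if $x=0$. Otherwise, put $n=\tau-\sigma+1$, $h=|x|^2$ and $r=nh$. For $\sigma<s\le\tau+1$, the coefficient of $\xi_se_s$ in $\sum_{t=\sigma}^\tau Z_t$ is $\log(\tau-s+2)$. Hence the left side of \eqref{eq:path} equals $\ip xU+\ip xV-r/2$, where
\[
U=\sum_{t=\sigma}^\tau\sum_{s\le\sigma}a_{t-s}\,\xi_se_s,
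\qquad V=\sum_{s=\sigma+1}^{\tau+1}\log\big((\tau-s+2)h\big)\,\xi_se_s.
\]
By \eqref{eq:tail} and the triangle inequality, $|U|\le\sum_{i=1}^n\sqrt{2/i}\le3\sqrt n$. Thus $\ip xU\le3\sqrt r$. Next,
\[
\ip xV^2\le h|V|^2=\sum_{i=1}^nh\log^2(ih)
\le\sum_{i=1}^n\int_{(i-1)h}^{(i+1)h}\log^2w\,dw
\le2\int_0^{2r}\log^2w\,dw.
\]
In the middle inequality, we use that $\log^2w\ge\log^2(ih)$ on the left half of the integration interval if $ih\le1$, and on the right half otherwise. The left side of \eqref{eq:path} is therefore at most
\[
3\sqrt r+\Big(2\int_0^{2r}\log^2w\,dw\Big)^{1/2}-\frac r2.
\]
This function is continuous on $[0,\infty)$ and tends to $-\infty$, so it is bounded above.
\end{proof}

We can now prove both theorems. In each proof, time is divided into epochs. Every epoch has its own copy of \eqref{eq:Z}, with new signs and new orthonormal vectors, and $G_k$ denotes the sum of the $Z_t$ in epoch $k$. We apply Lemma~\ref{lem:key} within an epoch after conditioning on the signs of the earlier epochs.

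\begin{proof}[Proof of Theorem~\ref{th:lowconv}]
Let $B=\lceil\sqrt S\rceil$ and $\Lambda=\Lambda(B)$. Lemma~\ref{lem:known} covers bounded $S$, so we may assume $\Lambda\ge16C_0$. Set
\[
M=\Big\lceil\frac{16C_0S}\Lambda\Big\rceil,\qquad N=MB,\qquad\alpha^2=\frac B{M\Lambda}.
\]
Then $M\le S$, $N\le2S^{3/2}$ and $\alpha\le1/4$. If $N>T$, then $T\log^2S/S\le C\sqrt T$ and Lemma~\ref{lem:known} again suffices. Assume $N\le T$.

Take $M$ epochs of length $B$. Let $P_k$ be the orthogonal projection onto the span of the vectors used in epoch $k$. For $t$ in that epoch, define
\[
F_t(x)=\tfrac12|P_kx|^2-\alpha\ip{Z_t}x.
\]
The losses $F_t/2$ belong to $\Ball$. By \eqref{eq:Lambda}, the point $x^\circ=\frac\alpha B\sum_kG_k$ satisfies
\[
|x^\circ|^2=\frac{M\alpha^2\Lambda}B=1,\qquad\sum_{t=1}^NF_t(x^\circ)=-\frac{M\alpha^2\Lambda}2=-\frac B2.
\]
On the other hand, applying Lemma~\ref{lem:key} to $P_kX_t/\alpha$ in each epoch gives
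\begin{equation}\label{eq:learner}
\E\sum_{t=1}^NF_t(X_t)\ge-C_0\alpha^2\big(M+\E\,\sw(X)\big).
\end{equation}

For $\Mat$, take a further orthonormal vector $e_0$ and define
\[
L_t=\tfrac12P_k-\tfrac\alpha2\big(e_0Z_t^\top+Z_te_0^\top\big).
\]
This matrix has operator norm at most one. Every density matrix $\rho$ satisfies $|P_k\rho e_0|^2\le\tr(P_k\rho^2)\le\tr(P_k\rho)$, and so $\tr(L_t\rho)\ge F_t(\operatorname{Re}\rho e_0)$. Thus \eqref{eq:learner} also holds for the losses $\rho\mapsto\tr(L_t\rho)$. The density matrix $ww^\top$ with $w=(e_0+x^\circ)/\sqrt2$ has $\tr(L_tww^\top)=F_t(x^\circ)/2$, so its total loss is $-B/4$.

In both problems the best fixed decision has loss at most $-B/4$, while
\[
C_0\alpha^2(M+S)=B\Big(\frac{C_0}\Lambda+\frac{C_0S}{M\Lambda}\Big)\le\frac B8.
\]
After halving the losses, Lemma~\ref{lem:repeat} gives
\[
\Reg(T,S)\ge\frac T{2N}\cdot\frac B{16}=\frac T{32M}\ge\frac{cT\log^2S}S.
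\]
Lemma~\ref{lem:known} supplies the term $\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lowsc}]
Take $M$ epochs, where epoch $k$ has length $2^k$ and ends at time $n_k=2^{k+1}-2$. For $t$ in epoch $k$, define
\[
z_t=\bar z_{k-1}+Z_t,\qquad F_t(x)=\tfrac12|x-z_t|^2,
\]
where $\bar z_0=0$ and $\bar z_k=\bar z_{k-1}+G_k/n_k$. Thus $\bar z_k$ is the mean of $z_1,\dots,z_{n_k}$. By \eqref{eq:tail} and \eqref{eq:Lambda},
\[
|z_t|\le R_0:=\sqrt2+\sum_{k\ge1}2^{-k/2}\log(2^k+1)<\infty.
\]
Dividing all points by $R_0$ puts the losses in $\SC$ and divides the regret by $R_0^2$. We work with the unscaled points.

Let $O_k=\min_x\sum_{t\le n_k}F_t(x)$, with $O_0=0$. Writing $x=\bar z_{k-1}+y$, and summing over $t$ in epoch $k$, we get
\[
O_k=O_{k-1}+\min_y\Big(\frac{n_{k-1}}2|y|^2+\frac12\sum_t|y-Z_t|^2\Big)
=O_{k-1}+\frac12\sum_t|Z_t|^2-\frac{|G_k|^2}{2n_k}.
\]
By \eqref{eq:Lambda}, $|G_k|^2/(2n_k)\ge\Lambda(2^k)/4\ge k^2/70$. For the learner, put $Y_t=X_t-\bar z_{k-1}$, so that
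\[
F_t(X_t)=\tfrac12|Z_t|^2-\Big(\ip{Z_t}{Y_t}-\tfrac12|Y_t|^2\Big).
\]
Within an epoch, $Y$ and $X$ switch at the same times. Lemma~\ref{lem:key} therefore gives
\[
\E\Big[\sum_{t\le n_M}F_t(X_t)-O_M\Big]\ge\frac{M^3}{210}-C_0\big(M+\E\,\sw(X)\big).
\]
Choose $M=\lceil C_1S^{1/3}\rceil$, with $C_1$ a universal constant large enough that $M^3/210-C_0(M+S)\ge1$. The construction uses $n_M\le e^{CS^{1/3}}$ dimensions. If $n_M\le T$, Lemma~\ref{lem:repeat} gives $\Reg(T,S)\ge cT2^{-M}$. If $n_M>T$, then $T2^{-M}\le2$. In both cases, Lemma~\ref{lem:known} completes the proof.
\end{proof}

\section{Regret Upper Bounds for Lazy Learners}\label{sec:frame}
We now give a general way to make a gradient learner lazy. For a bilinear form $Q$, we abbreviate $Q(v,v)$ to $Q(v)$.

\begin{defn}[Local model]\label{def:model}
A \emph{local model} at $x\in\cK$ consists of a symmetric positive semidefinite bilinear form $Q$ and a map $y$ with values in $\cK$. The map is defined on all vectors $v=-\lambda\nabla\tilde f(x)$ with $\tilde f\in\cF$ and $0\le\lambda\le1/4$. For all such $v$ and all $f\in\cF$, we require
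\begin{equation}\label{eq:model}
f(y(v))\le f(x)-Q(g,v)+2Q(v),\qquad\text{where }g=-\nabla f(x).
\end{equation}
\end{defn}

\begin{defn}[Potential]\label{def:pot}
Let $H\ge1$ be an integer. A function $\Phi$ is an \emph{$H$-potential} if, for every $\theta$, there are a point $x_\theta\in\cK$ and a local model $(Q_\theta,y_\theta)$ at $x_\theta$ such that
\begin{enumerate}
\item[(a)] $\Phi(\theta)-\Phi(0)\ge\ip\theta x-H$ for all $x\in\cK$;
\item[(b)] $\Phi(\theta+v)\le\Phi(\theta)+\ip v{x_\theta}+Q_\theta(v)$ whenever $\|v\|_*\le1/4$;
\item[(c)] $Q_\theta(v)\le\|v\|_*^2$ for all $v$.
\end{enumerate}
\end{defn}

\begin{theorem}[Lazy learners from potentials]\label{th:frame}
Suppose that $\cK$ lies in the unit ball of $\|\cdot\|$, that $\cF$ contains zero and is closed under averaging, and that all gradients have dual norm at most one. If an $H$-potential exists, then some learner always makes at most $S$ switches and has regret at most
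\[
136\sqrt{TH}+272\,\frac{TH(\log_2S)^2}S.
\]
\end{theorem}

The learner runs the following procedure in every epoch. Fix an integer $J\ge1$ and define
\[
c_j=\frac1{4(J+j+1)}\qquad(-1\le j\le J-1).
\]
These numbers decrease from $c_{-1}=1/(4J)$ to $c_{J-1}=1/(8J)$, and they satisfy
\begin{equation}\label{eq:c}
c_j+4c_j^2\le c_{j-1}\qquad(0\le j\le J-1).
\end{equation}

\begin{proc}[One epoch]\label{proc}
The input is a length $B=2^i$ with $0\le i\le J$, an \emph{anchor} $x\in\cK$, and a local model $(Q,y)$ at $x$. Number the rounds $1,\dots,B$. Write $g_t=-\nabla f_t(x)$ and $G_I=\sum_{t\in I}g_t$.
\begin{enumerate}
\item Draw $u$ uniformly from $\{1,\dots,B\}$.
\item In rounds $t\le u$, play $x$.
\item In a round $t>u$, let $I$ be the largest dyadic block that contains $u$ but not $t$. If $I$ has length $2^j$, play $y(c_j2^{-j}G_I)$.
\end{enumerate}
\end{proc}

The block $I$ ends before round $t$, so the procedure uses only past losses. As $t$ increases, $I$ can only grow. Hence the epoch splits into at most $i+1$ intervals on which the decision is constant.

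\begin{lem}[Gain in one epoch]\label{lem:epoch}
Let $G=\sum_{t\le B}g_t$ and $\eta=1/(16JB)$. Procedure~\ref{proc} satisfies
\[
\E\sum_{t=1}^Bf_t(X_t)\le\sum_{t=1}^Bf_t(x)-\eta\,Q(G)+2\eta\sum_{t=1}^BQ(g_t).
\]
\end{lem}
\begin{proof}
Let $E_j$ be the sum of $Q(G_I)$ over the dyadic blocks $I$ of length $2^j$. Thus $E_0=\sum_tQ(g_t)$ and $E_i=Q(G)$.

Let $I$ and $I'$ be the left and right halves of a dyadic block of length $2^{j+1}$. The procedure uses $I$ exactly when $u\in I$ and $t\in I'$. The event $u\in I$ has probability $2^j/B$, and the gradients do not depend on $u$. By \eqref{eq:model}, the contribution of this pair to $\E\sum_t(f_t(X_t)-f_t(x))$ is at most
\[
\frac{2^j}B\sum_{t\in I'}\Big(-\frac{c_j}{2^j}Q(g_t,G_I)+\frac{2c_j^2}{4^j}Q(G_I)\Big)
=\frac1B\Big(-c_jQ(G_{I'},G_I)+2c_j^2Q(G_I)\Big).
\]
Over all pairs at level $j$, the terms $2Q(G_{I'},G_I)$ add up to $E_{j+1}-E_j$, and the terms $Q(G_I)$ add up to at most $E_j$. Using \eqref{eq:c}, we obtain
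\begin{align*}
\E\sum_{t=1}^B\big(f_t(X_t)-f_t(x)\big)
&\le\frac1{2B}\sum_{j=0}^{i-1}\Big((c_j+4c_j^2)E_j-c_jE_{j+1}\Big)\\
&\le\frac1{2B}\sum_{j=0}^{i-1}\big(c_{j-1}E_j-c_jE_{j+1}\big)
=\frac{c_{-1}E_0-c_{i-1}E_i}{2B}.
\end{align*}
Finally, $c_{-1}/(2B)=2\eta$ and $c_{i-1}/(2B)\ge\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:frame}]
First consider $M$ epochs of length $B=2^J$, with $\eta=1/(16JB)$. Start from $\theta_1=0$. In epoch $k$, run Procedure~\ref{proc} with anchor $x_k=x_{\theta_k}$ and its local model. Then set $\theta_{k+1}=\theta_k+\eta G_k$, where $G_k$ is the sum of the $g_t$ in the epoch. The anchors do not depend on the learner's randomness.

Fix $x^*\in\cK$. By convexity, Lemma~\ref{lem:epoch} and property (c), the regret against $x^*$ in epoch $k$ is at most
\[
\ip{G_k}{x^*-x_k}-\eta\,Q_{\theta_k}(G_k)+2\eta B
\le\ip{G_k}{x^*}-\frac{\Phi(\theta_{k+1})-\Phi(\theta_k)}\eta+2\eta B.
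\]
The inequality is property (b), which applies because $\|\eta G_k\|_*\le1/4$. Summing over $k$ and using property (a), the total regret is at most
\begin{equation}\label{eq:total}
H/\eta+2\eta BM.
\end{equation}

Put $w_J=J2^J$ and $M=HJw_J$. The horizon is then $Hw_J^2$, the bound \eqref{eq:total} is at most $17Hw_J$, and the number of switches is at most $M(J+1)\le2HJ^2w_J$. Choose the largest $J\ge1$ such that
\[
Hw_J^2\le T\qquad\text{and}\qquad2HJ^2w_J\le S.
\]
If there is none, then $T<4H$ or $S<4H$. In that case a constant decision has regret at most $2T$, which is within the claimed bound.

Otherwise, Lemma~\ref{lem:batch} gives regret at most $34T/w_J\le136T/w_{J+1}$. The second constraint implies $J+1\le\log_2S$. By the maximality of $J$, either $w_{J+1}>\sqrt{T/H}$ or $w_{J+1}>S/(2H(\log_2S)^2)$. The theorem follows.
\end{proof}

\section{Applications: Lazy Gradient Descent and Lazy Matrix Weights}\label{sec:apps}
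All learners in this section make at most $S$ switches with probability one.

\subsection{The Euclidean Ball}
\begin{theorem}\label{th:ball}
In every dimension, $\Reg(T,S)\le C(\sqrt T+T\log^2S/S)$ in $\Ball$, and $\Reg(T,S)\le C(\sqrt T+T/S)$ in $\Lin$.
\end{theorem}
\begin{proof}
We check that $\Phi(\theta)=\sqrt{1+|\theta|^2}$ is a $1$-potential. Fix $\theta$ and set
\[
\delta=1/\Phi(\theta),\quad x=\delta\theta,\quad A=\delta(I-xx^\top),\quad Q(v,v')=\ip v{Av'},\quad y(v)=x+Av.
\]
Then $|x|^2=1-\delta^2$ and $0\preceq A\preceq\delta I\preceq I$. Properties (a) and (c) are immediate. For $|v|\le1/4$, let $p=\Phi(\theta)+\ip xv\ge\Phi(\theta)/2$. Then
\[
\Phi(\theta+v)=\sqrt{p^2+\Phi(\theta)Q(v)}\le p+\frac{\Phi(\theta)Q(v)}{2p}\le p+Q(v),
\]
which is (b). Since $\ip x{Av}=\delta^3\ip xv$, we also have
\[
|y(v)|^2\le1-\delta^2+\delta^2\big(2|v|+|v|^2\big)\le1,
\]
so $y(v)\in\cK$. Smoothness and $|Av|^2\le Q(v)$ give \eqref{eq:model}. The first claim now follows from Theorem~\ref{th:frame}.

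For linear losses, $f(y(v))=f(x)-Q(g,v)$ holds exactly. Use epochs of any length $B$, and replace step~3 of Procedure~\ref{proc} by playing $y(g_u/4)$ in all rounds $t>u$. With $\eta=1/(8B)$,
\[
\E\sum_{t=1}^B\big(f_t(X_t)-f_t(x)\big)=-\frac1{4B}\sum_{s<t}Q(g_t,g_s)=-\eta\,Q(G)+\eta\sum_{t=1}^BQ(g_t).
\]
Hence \eqref{eq:total} holds with this $\eta$. Taking $M=B$ gives regret at most $9B$ over $B^2$ rounds, with at most $2B$ switches. For $B=\min\{\lfloor S/2\rfloor,\lfloor\sqrt T\rfloor\}$, Lemma~\ref{lem:batch} gives regret at most $18T/B$.
\end{proof}

Together with Theorem~\ref{th:lowconv} and Lemma~\ref{lem:known}, this proves the first informal theorem.

\subsection{Strongly Convex Losses}
\begin{theorem}\label{th:sc}
In $\SC$, in every dimension,
\[
\Reg(T,S)\le C\mu^{-3}\log T+4\mu^{-2}\,T\,2^{-(\mu S/9)^{1/3}}.
\]
\end{theorem}
\begin{proof}
Let $J=\min\{\lfloor(\mu S/9)^{1/3}\rfloor,\lceil\log_2T\rceil\}$. If $J=0$, always playing zero has regret at most $T/\mu$, which suffices. Otherwise, put $P=\lceil8J/\mu\rceil\le9J/\mu$.

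By smoothness, $Q(v,v')=\ip v{v'}$ and $y(v)=x+v$ form a local model at every point $x$. For $i=0,\dots,J-1$ in turn, run $P$ epochs of Procedure~\ref{proc} of length $2^i$. This covers $P(2^J-1)$ rounds with at most $PJ^2\le S$ switches.

Let $B_k$ be the length of epoch $k$, and let $n_k=P+B_1+\dots+B_k$, with $n_0=P$. The schedule ensures $n_k\ge PB_k$. Let $\Pi$ be the projection onto the ball of radius $1/\mu$, which contains the minimizer $x^*$. The anchors are
\[
x_1=0,\qquad x_{k+1}=\Pi\Big(x_k+\frac{G_k}{\mu n_k}\Big).
\]
A smooth convex function on $\R^d$ has a $1$-Lipschitz gradient, so $|g_t|\le1+1/\mu\le2/\mu$ at every anchor.

Write $r_k=|x_k-x^*|$. Strong convexity and the nonexpansiveness of $\Pi$ give, with the sum taken over epoch $k$,
\[
\sum_t\big(f_t(x_k)-f_t(x^*)\big)\le\ip{G_k}{x^*-x_k}-\frac{\mu B_k}2r_k^2
\le\frac{\mu n_{k-1}}2r_k^2-\frac{\mu n_k}2r_{k+1}^2+\frac{|G_k|^2}{2\mu n_k}.
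\]
Since $2\mu n_k\ge16JB_k$, the last term is cancelled by the negative term in Lemma~\ref{lem:epoch}. The remaining error term in that lemma is at most $1/(2J\mu^2)$. Summing over the $PJ$ epochs, the regret is at most
\[
\frac{\mu P}2|x^*|^2+\frac P{2\mu^2}\le\frac P{\mu^2}.
\]
By Lemma~\ref{lem:batch}, the regret at horizon $T$ is at most $\mu^{-2}(P+2T2^{-J})$. Substituting the value of $J$ completes the proof.
\end{proof}

Together with Theorem~\ref{th:lowsc}, this proves the second informal theorem. Every point played has norm at most $2/\mu$, so the same learner works on any domain containing the ball of that radius.

\subsection{Density Matrices}
\begin{theorem}\label{th:mat}
In $\Mat$, we have $\Reg(T,S)\le C\big(\sqrt{T\log d}+T\log d\log^2S/S\big)$.
\end{theorem}
\begin{proof}
We check that $\Phi(\theta)=\log\tr e^\theta$ is a $\lceil\log d\rceil$-potential and apply Theorem~\ref{th:frame}. Fix $\theta$, and let $x_\theta=\rho=e^\theta/\tr e^\theta$. For a Hermitian matrix $v$, write $v_0=v-\tr(\rho v)I$. Define
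\[
Q(g,v)=\operatorname{Re}\tr(\rho\,g_0v_0),\qquad
y(v)=\frac{(I+v_0/2)\,\rho\,(I+v_0/2)}{1+Q(v)/4}.
\]
Property (a) holds because $\Phi(\theta)\ge\lambda_{\max}(\theta)$ and $\Phi(0)=\log d$. Property (c) holds because $0\le Q(v)\le\tr(\rho v^2)$.

Now let $v$ have operator norm at most $1/4$, and write $q=Q(v)\le1/16$. We use the Golden--Thompson inequality $\tr e^{a+b}\le\tr(e^ae^b)$ and the bound $e^{v_0}\preceq I+v_0+v_0^2$. They give
\[
\Phi(\theta+v)-\Phi(\theta)-\tr(\rho v)\le\log\tr(\rho e^{v_0})\le q,
\]
which is (b).

It remains to check the local model. The numerator of $y(v)$ is positive semidefinite with trace $1+q/4$, so $y(v)\in\cK$. Expanding it gives
\[
y(v)-\rho=\tfrac12(v_0\rho+\rho v_0)+\Delta,\qquad\Delta=\tfrac14\big(v_0\rho v_0-q\,y(v)\big).
\]
Here $\|\Delta\|_1\le q/2$. Also $\|v_0\rho\|_1\le\sqrt q$, by the Cauchy--Schwarz inequality applied to $v_0\rho^{1/2}$ and $\rho^{1/2}$. Hence $\|y(v)-\rho\|_1\le\sqrt q+q/2\le\frac98\sqrt q$. For $g=-\nabla f(\rho)$ we have $\frac12\tr\big(g(v_0\rho+\rho v_0)\big)=Q(g,v)$, since $\tr(\rho v_0)=0$. Smoothness now yields
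\[
f(y(v))\le f(\rho)-Q(g,v)+\frac q2+\frac{81}{128}q,
\]
which implies \eqref{eq:model}.
\end{proof}

\begin{remark}
For linear losses, the learner can play rank-one matrices. At each switch it samples an eigenvector of its new density matrix, with probability equal to the eigenvalue, and keeps it until the next switch. The expected loss is unchanged.
\end{remark}

\begin{remark}\label{rem:gap}
Take $S\le\sqrt T$ and $d=\lceil CS^{3/2}\rceil$. Theorems~\ref{th:lowconv} and~\ref{th:mat} place the minimax regret between $cT\log^2d/S$ and $CT\log^3d/S$. For diagonal linear losses it is $O(T\log d/S)$ \cite{kv,gvw}. Without a switching budget, both problems have regret $\Theta(\sqrt{T\log d})$. The budget therefore separates the matrix problem from the experts problem, which completes the third informal theorem.
\end{remark}

\section{Discussion and Future Work}\label{sec:disc}
A stable learner with small regret certifies that sums of dependent data are small. We used dependent data with large sums to show how often such a learner must switch, and we matched the resulting bounds with a rounding procedure on a binary tree.

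Several questions remain. For density matrices, our bounds differ by a factor of $\log d$ in the regime of Remark~\ref{rem:gap}. Our lower bounds need the dimension to grow with $S$, so they do not decide whether $\log^3T$ switches are necessary for one-dimensional mean estimation. The constants in the exponents of Theorems~\ref{th:lowsc} and~\ref{th:sc} do not match. Finally, Theorem~\ref{th:sc} needs room to move around its anchors. We do not know whether polylogarithmically many switches suffice when the best decision may lie on the boundary of a Euclidean ball.

\end{document}
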